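# Convergence of the Whole Sequence of Generalized Conditional Gradient Iterates for a Class of Tame Problems without Strong Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

The generalized conditional gradient method minimizes the sum of a smooth functional $F$ and a convex functional $\Phi$. Bredies, Lorenz and Maass proved, under a compactness assumption, that its cluster points are stationary. We prove that the whole sequence converges under three further assumptions. The step sizes satisfy an Armijo-type condition. The problem is tame, that is, either finite-dimensional and definable, or of Kurdyka–Łojasiewicz type with locally Lipschitz $F'$. Finally, $\Phi$ satisfies a weak curvature condition. This condition holds for $\ell^p$ penalties with $1<p<\infty$ and for superlinear analytic convex penalties on $\mathbf R^d$, and it survives the addition of any convex functional. For definable data the result also covers the classical method on $\ell^p$ balls and on convex bodies with analytic boundary.

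Two semialgebraic counterexamples show that strict convexity cannot replace the curvature condition, and that exact line-search cannot in general replace the Armijo-type condition.

## 1 Introduction

Conditional gradient methods are used in optimization and in the theory of inverse problems because each step only requires the solution of a partially linearized problem. Their function values and stationarity gaps are well understood. Much less is known about the iterates themselves. The convergence theorem of Bredies, Lorenz and Maass [7, Theorem 1] is a statement about subsequences, and Bolte, Combettes and Pauwels [4] showed that under its hypotheses the whole sequence may diverge. Yagishita [18] observed that these counterexamples do not cover the Armijo rule, and asked for conditions under which the iterates of the line-search based method converge.

This article contains two answers. Theorem 1 gives convergence of the whole sequence for tame problems with Armijo-type step sizes, provided that the penalty or the constraint is *curved* in the sense of Section 2.3. This notion allows degeneracy of every finite order. For definable problems $F'$ only has to be continuous, and it may vanish on the boundary of the constraint set. The iterates can form a path of infinite length, so the usual finite length argument does not apply. We show instead that sufficiently many nonlinear images of the sequence have finite length.

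Theorem 2 marks the limits of this result. There is a semialgebraic problem with strictly convex $\Phi$ and Lipschitz continuous $F'$ on which the Armijo rule and the exact line-search both produce a full circle of cluster points. With exact line-search and a merely continuous $F'$, this can happen even for $\Phi=\frac12\|\cdot\|^2$.

Section 2 reviews the method and introduces the assumptions. Section 3 contains the convergence proof. Applications and the counterexamples are presented in Section 4, and the latter are constructed in the appendix.

## 2 The Method and its Setting

### 2.1 The Generalized Conditional Gradient Method

We consider the problem
$$\min_{u\in H}J(u),\qquad J=F+\Phi,$$
in a real Hilbert space $H$. Throughout, we assume the hypotheses of [7, Theorem 1].

**Condition 1.** *The functional $\Phi:H\to\,]-\infty,\infty]$ is proper, convex and lower semi-continuous, $\Phi(u)/\|u\|\to\infty$ as $\|u\|\to\infty$, and every set $E_t=\{\Phi\le t\}$ is compact. The functional $F$ is continuously Fréchet differentiable and bounded on bounded sets, and $J$ is coercive.*

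The *gap* at $u\in\operatorname{dom}\Phi$ is
$$\Psi(u)=\max_{v\in H}\ \langle F'(u),u-v\rangle+\Phi(u)-\Phi(v)\ \ge 0, \tag{1}$$
and $u$ is *stationary* if $\Psi(u)=0$. The method goes back to [16, 7]. Starting from $u_0\in\operatorname{dom}\Phi$, it repeats the following steps.

1. If $\Psi(u_n)=0$, stop. The sequence is then regarded as constant.
2. Choose a maximizer $v_n$ in (1) for $u=u_n$, and put $d_n=v_n-u_n$.
3. Choose $s_n\in[0,1]$ and put $u_{n+1}=u_n+s_nd_n$.

In [7], $s_n$ is found by *exact line-search*, i.e. it minimizes $J(u_n+sd_n)$ over $[0,1]$. The theorem there states that cluster points exist and are stationary. Convergence of the whole sequence is deduced when there is only one stationary point.

Later work added backtracking rules and rates [12, 13, 18]. The results known to us which give convergence of the iterates near non-isolated stationary points rely on strong convexity. If $\Phi$ is strongly convex, the method is a proximal gradient method with line-search, and the Kurdyka–Łojasiewicz technique [1, 3] is available, see [5]. Aktaş and Kroer [2] treat strongly concave $F$ with Lipschitz derivative and unit steps, and [15] contains related results for differences of convex functions. These arguments prove $\sum_n\|u_{n+1}-u_n\|<\infty$, which can fail in our setting (Example 2).

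### 2.2 Step Sizes and Tameness

Fix $\alpha,\beta\in\,]0,1[$. If $\Psi(u_n)>0$, then
$$J(u_n+sd_n)\le J(u_n)-\alpha s\Psi(u_n) \tag{2}$$
for all small $s>0$, because the left hand side is at most $J(u_n)-s\Psi(u_n)+o(s)$. The *Armijo step* $t_n$ is the largest of the numbers $1,\beta,\beta^2,\dots$ which satisfies (2). We call the step sizes *admissible* if, for some $\alpha,\beta$ independent of $n$, every $s_n$ satisfies (2) and
$$J(u_{n+1})\le J(u_n+t_nd_n). \tag{3}$$
The Armijo rule $s_n=t_n$, suggested in [7, Remark 2], is admissible. So is the line-search which minimizes $J(u_n+sd_n)$ over all $s\in[0,1]$ satisfying (2), however small $\alpha$ may be. The unrestricted exact line-search is discussed in Lemma 2.

We use two notions of tameness.

**(D)** *$H$ is finite-dimensional, and $\Phi$ and the restrictions of $F$ to balls are definable in one o-minimal structure on the real field.*

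**(KL)** *$F'$ is locally Lipschitz continuous, and $J$ has the Kurdyka–Łojasiewicz property at every stationary point $a$. That is, there is a continuous concave function $\varphi$ on some $[0,r_0[$, of class $C^1$ on $]0,r_0[$, with $\varphi(0)=0$ and $\varphi'>0$, such that*
$$\varphi'\big(J(z)-J(a)\big)\operatorname{dist}\big(0,F'(z)+\partial\Phi(z)\big)\ge1$$
*for all $z$ near $a$ with $0<J(z)-J(a)<r_0$.*

The structure $\mathbf R_{\rm an,exp}$ is o-minimal. It contains all semialgebraic functions, all real powers, and the restrictions of real-analytic functions on $\mathbf R^d$ to balls. We need the following standard facts [10].

- Derivatives, infima and suprema of definable functions are definable.
- A definable subset of $\mathbf R$ is a finite union of points and intervals.
- A definable family of non-empty sets has a definable selection.
- A definable real function on $]0,r_0[$ is $C^1$ and monotone after shrinking $r_0$.

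### 2.3 Curved Functionals

For a convex functional $g$ on a Hilbert space and $u,v\in\operatorname{dom}g$, put
$$\Gamma_g(u,v)=g(u)+g(v)-2g\big(\tfrac{u+v}2\big)\ge0 .$$
This quantity is additive in $g$. Since the slopes of a convex function increase, it does not grow when $[u,v]$ is replaced by a subsegment. The subgradient inequality at the midpoint gives
$$\Gamma_g(u,v)\le g(u)-g(v)-\langle\eta,u-v\rangle\qquad\text{for }\eta\in\partial g(v). \tag{4}$$

**Definition 1.** Let $K\subset\operatorname{dom}g$ be convex. A continuous map $T$ from $K$ into a normed space is a *test map* on $K$ if there is a constant $C$ such that
$$\big\|T\big(u+s(v-u)\big)-T\big(u+s'(v-u)\big)\big\|\le C|s-s'|\sqrt{\Gamma_g(u,v)} \tag{5}$$
for all $u,v\in K$ and $s,s'\in[0,1]$. We call $g$ *curved* if the test maps separate the points of every compact convex $K\subset\operatorname{dom}g$. A point $a\in\operatorname{dom}g$ is *regular* if, for some closed ball $B$ centered at $a$, there is an injective Lipschitz continuous test map on $B\cap\operatorname{dom}g$.

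The following criteria make the definition easy to check. The comparison with a Taylor polynomial in part (b) is a standard device for convex functions of finite type, cf. [8]. From now on, $c$ and $C$ denote positive constants which may change from line to line.

**Proposition 1.** *Let $g$ be convex.*

*(a) If $g$ is strongly convex near $a$, then $a$ is regular.*

*(b) Let the space be finite-dimensional and let $g$ be $C^\infty$ near $a$. If for each $e\neq0$ some directional derivative $\partial_e^jg(a)$ with $j\ge2$ is non-zero, then $a$ is regular.*

*(c) If at most one point of $\operatorname{dom}g$ is not regular, then $g$ is curved.*

*(d) Let $g=g_0+\sum_{k\ge1}g_k\circ L_k$, where the sum is finite or has non-negative terms. If $g_0$ is convex, the $g_k$ with $k\ge1$ are curved, and the $L_k$ are bounded linear operators with $\bigcap_k\ker L_k=\{0\}$, then $g$ is curved.*

*Proof.* (a) Near $a$ we have $\Gamma_g(u,v)\ge c\|u-v\|^2$, so the identity is a test map.

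(b) By compactness of the unit sphere, there are an integer $k$ and a ball $B$ around $a$, of diameter at most one, such that $\sum_{j=2}^k|\partial_e^jg(u)|\ge c$ for $u\in B$ and $\|e\|=1$. For distinct $u,v\in B$ let $d=v-u$ and
$$f(t)=\langle g''(u+td)d,d\rangle\ge0,\qquad t\in[0,1].$$
The Taylor polynomial $P$ of $f$ at $0$ of degree $k-2$ satisfies
$$\|P\|_\infty\ge c\|d\|^k,\qquad \|f-P\|_\infty\le C\|d\|^{k+1}.$$
All norms on the polynomials of degree at most $k-2$ are equivalent, so $\int_0^1\min(t,1-t)|P|\,dt\ge c\|P\|_\infty$. After shrinking $B$ we obtain
$$\Gamma_g(u,v)=\int_0^1\min(t,1-t)f(t)\,dt\ge c\|f\|_\infty>0 .$$
Since $g''$ is bounded and positive semi-definite on $B$,
$$\|g''(u+td)d\|^2\le Cf(t)\le C\,\Gamma_g(u,v).$$
Hence $g'$ is a Lipschitz continuous test map on $B$. It is injective because $\langle g'(v)-g'(u),d\rangle=\int_0^1f>0$.

(c) Let $a\ne b$ be points of a compact convex $K\subset\operatorname{dom}g$. We may assume that $a$ is regular, with ball $B$ of radius $2r$ and map $\Theta$, and that $b\notin B$. By compactness,
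$$\delta=\min\{\|\Theta(u)-\Theta(a)\|:u\in K,\ r\le\|u-a\|\le2r\}>0 .$$
Put $T(u)=\min(\delta,\|\Theta(u)-\Theta(a)\|)$ on $K\cap B$ and $T=\delta$ on $K\setminus B$. Then $T$ is Lipschitz continuous on $K$, and $T(a)\ne T(b)$.

We verify (5). If $[u,v]$ stays at distance at least $r$ from $a$, then $T$ is constant on it. Otherwise there are two cases. If $\|u-v\|\le r$, the segment lies in $B$ and (5) is inherited from $\Theta$. If $\|u-v\|>r$, it contains a segment $[u',v']\subset K\cap B$ of length $r$, and
$$\Gamma_g(u,v)\ge\Gamma_g(u',v')\ge c\|\Theta(u')-\Theta(v')\|^2 .$$
By compactness and injectivity, the right hand side has a uniform positive lower bound. So (5) follows from the Lipschitz continuity of $T$.

(d) Given $a\ne b$ in $K$, choose $k$ with $L_ka\ne L_kb$ and a test map $T$ for $g_k$ on $L_kK$ which separates these two points. Since $\Gamma_g(u,v)\ge\Gamma_{g_k}(L_ku,L_kv)$, the map $T\circ L_k$ is a test map for $g$. □

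**Example 1.** The following functionals are curved, and remain so after adding any convex functional.

1. $\|u\|^p$ for $1<p<\infty$, since it is strongly convex near every $u\ne0$.
2. $\sum_kc_k|\langle u,\varphi_k\rangle|^{p}$ for an orthonormal basis $\{\varphi_k\}$, weights $c_k>0$ and $1<p<\infty$.
3. Every real-analytic convex function on $\mathbf R^d$ with superlinear growth. If the hypothesis of (b) failed at some point, the function would be affine on a line.

## 3 Convergence Analysis

We may assume that the method does not stop. We write $\Psi_n=\Psi(u_n)>0$.

### 3.1 Descent Properties

The first lemma is essentially the theorem of [7], see also [13, 18]. We include the proof for our step sizes.

**Lemma 1.** *Assume (3). Then all $u_n$ and $v_n$ lie in one set $K=E_t$, the values $J(u_n)$ decrease strictly to a finite limit $J^*$, and $\Psi_n\to0$. Every cluster point $a$ of $\{u_n\}$ is stationary and satisfies $J(a)=J^*$.*

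*Proof.* The values decrease strictly by (3). Hence $\{u_n\}$ is bounded, and so are $F(u_n)$ and $\Phi(u_n)$. The $u_n$ thus lie in a compact set, and $F'(u_n)$ is bounded. From $\Phi(v_n)\le\Phi(u_n)+C\|v_n-u_n\|$ and superlinear growth, $v_n$ and $\Phi(v_n)$ are bounded. This gives $K$ and $J^*$.

Since $F'$ is uniformly continuous on $K$, we have $J(u_n+sd_n)\le J(u_n)-s\Psi_n+o(s)$ uniformly in $n$. So for each $\varepsilon>0$ there is a $\delta\in\,]0,1]$ such that (2) holds for all $s\le\delta$ whenever $\Psi_n\ge\varepsilon$. Such a step has $t_n\ge\beta\delta$ and decreases $J$ by at least $\alpha\beta\delta\varepsilon$. This can happen only finitely often.

Finally, for every $v$,
$$\Phi(u_n)\le\Phi(v)+\langle F'(u_n),v-u_n\rangle+\Psi_n .$$
Along a subsequence converging to $a$, lower semi-continuity gives $\Psi(a)=0$. The choice $v=a$ gives $\Phi(u_n)\to\Phi(a)$ along this subsequence. □

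The exact line-search always satisfies (3). In several cases it also satisfies (2).

**Lemma 2.** *The exact line-search is admissible in each of the following cases.*

*(a) $F$ is concave.*

*(b) $F$ is a polynomial, and $J\le J(u_n)$ on $[u_n,u_{n+1}]$ for all $n$. The latter is automatic if $J$ is convex.*

*(c) $F$ is a quadratic polynomial, possibly indefinite.*

*(d) $\Phi$ is strongly convex and $F'$ is locally Lipschitz continuous.*

*Proof.* Let $\Delta=J(u_n)-J(u_{n+1})$. We need $\Delta\ge cs_n\Psi_n$. Write $J(u_n+sd_n)-J(u_n)=R(s)-b(s)$ with
$$R(s)=F(u_n+sd_n)-F(u_n)-s\langle F'(u_n),d_n\rangle .$$
The function $b$ is concave with $b(0)=0$ and $b(1)=\max b=\Psi_n$. Hence it is non-decreasing and $b(s)\ge s\Psi_n$. Moreover, $b-R\le\Delta$ on $[0,1]$.

(a) Here $R(1)\le0$, so $\Delta\ge\Psi_n$.

(b) On $[0,s_n]$ we have $0\le b-R\le\Delta$, and so $|R|\le b(s_n)+\Delta$. Since $R(0)=R'(0)=0$, the equivalence of norms on polynomials gives a constant $C\ge1$, depending only on the degree, with
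$$\tau b(s_n)\le b(\tau s_n)\le\Delta+R(\tau s_n)\le\Delta+C\tau^2\big(b(s_n)+\Delta\big),\qquad\tau\in[0,1].$$
Taking $\tau=1/(2C)$ yields $8C\Delta\ge b(s_n)\ge s_n\Psi_n$.

(c) In each step $R$ is concave or convex, so the argument for (a) or for (b) applies.

(d) We have $\Psi_n\ge c\|d_n\|^2$, and $F'$ is Lipschitz continuous on $K$. Hence $R(s)\le Cs^2\Psi_n$ with $C\ge1$, and $s=1/(2C)$ gives $\Delta\ge\Psi_n/(4C)$. □

### 3.2 A Łojasiewicz Inequality for the Gap

Let $\mathcal L$ be the class of non-decreasing functions $\psi:\,]0,r_0[\,\to\,]0,\infty[$, for some $r_0>0$, with $\int_0^{r_0}dr/\psi(r)<\infty$. Put $r_n=J(u_n)-J^*>0$. We aim at an estimate
$$\sqrt{m(u_n)\Psi_n}\ge\psi(r_n)\qquad\text{for some }\psi\in\mathcal L\text{ and all large }n. \tag{6}$$
Here either $m\equiv1$, or $\Phi$ is an indicator functional and $m(u)=\|F'(u)\|$. The second choice will allow $F'$ to vanish at cluster points.

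We use a regularized gap function in the spirit of [11],
$$G(u,\xi)=\max_{z\in H}\ \langle\xi,z-u\rangle+\Phi(u)-\Phi(z)-\tfrac12\|z-u\|^2 .$$
The maximized expression is $1$-strongly concave and vanishes at $z=u$. So if $m(u)>0$ and $\xi=-F'(u)/m(u)$, the maximizer $z$ satisfies
$$\tfrac12\|z-u\|^2\le G(u,\xi)\le\Psi(u)/m(u). \tag{7}$$

The next proof follows Kurdyka's idea [14] of selecting a curve of nearly worst points on the level sets.

**Lemma 3.** *Assume (D), and let $K=E_t$ and $J^*\in\mathbf R$. For either choice of $m$ there is a $\psi\in\mathcal L$ such that $\sqrt{m(u)\Psi(u)}\ge\psi(J(u)-J^*)$ for all $u\in K$ with $0<J(u)-J^*<r_0$. In particular, (3) implies (6).*

*Proof.* The sets $K_r=\{u\in K:J(u)=J^*+r\}$ are either empty for all small $r>0$, and there is nothing to prove, or non-empty for all small $r>0$. In the second case let $\psi_0(r)=\inf_{K_r}\sqrt{m\Psi}$. Select a definable curve $u(r)\in K_r$ along which $\sqrt{m\Psi}\le\psi_0(r)+r$. We shrink $r_0$ whenever needed, so that the definable functions of $r$ below are $C^1$ with monotone components. A dot denotes $d/dr$.

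Differentiating $J(u(r))=J^*+r$ gives
$$1=\langle F'(u),\dot u\rangle+\tfrac{d}{dr}\Phi(u).$$
In particular, $m(u)>0$ for both choices of $m$. The curve $\xi=-F'(u)/m(u)$ is bounded, and in both cases
$$1/m(u)=\tfrac{d}{dr}\Phi(u)-\langle\xi,\dot u\rangle .$$

The function $G=G(u(r),\xi(r))$ is bounded. It equals $\Phi(u)+\frac12\|\xi\|^2-\hat\Phi(u+\xi)$, where $\hat\Phi(x)=\min_z\Phi(z)+\frac12\|z-x\|^2$ is the Moreau envelope. This envelope is differentiable with $\hat\Phi'(u+\xi)=u+\xi-z$. Therefore
$$\dot G=1/m(u)+\langle z-u,\dot u+\dot\xi\rangle ,$$
and by (7),
$$1/m(u)\le|\dot G|+\sqrt{2G}\,\big(\|\dot u\|+\|\dot\xi\|\big).$$
Thus $G$ vanishes on no interval, and we may assume $G>0$. Since $\sqrt{m\Psi}\ge m\sqrt G$ by (7), we get
$$\frac1{\psi_0(r)+r}\le\frac{|\dot G|}{\sqrt G}+\sqrt2\,\big(\|\dot u\|+\|\dot\xi\|\big).$$
The right hand side is integrable, because $\sqrt G$ and the components of $u$ and $\xi$ are bounded and monotone.

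Hence $\psi_0(r)\le r$ cannot hold for all small $r$. By definability, $\psi_0(r)>r$ for all small $r$, and $1/\psi_0$ is integrable. If $\psi_0$ is non-decreasing, take $\psi=\psi_0$. If it is non-increasing, a positive constant will do. □

The next lemma allows us to verify (6) at nearby points instead of the iterates.

**Lemma 4.** *Assume (3), and let $\psi\in\mathcal L$. Suppose that for large $n$ there are numbers $\tilde r_n$ with $|\tilde r_n-r_n|\le C\Psi_n$, such that $C\sqrt{\Psi_n}\ge\psi(\tilde r_n)$ whenever $\tilde r_n>0$. Then (6) holds with $m\equiv1$.*

*Proof.* Either $C\Psi_n\ge r_n/2$ or $\tilde r_n\ge r_n/2$. So (6) holds with the function $\min\big(\sqrt{r/(2C)},\,\psi(r/2)/C\big)$, which belongs to $\mathcal L$. □

**Lemma 5.** *Assume (KL) and (3). Then (6) holds with $m\equiv1$.*

*Proof.* Let $z_n$ be the maximizer in $G(u_n,-F'(u_n))$. By (7), $\|z_n-u_n\|^2\le2\Psi_n\to0$. Since $K$ is compact, $F'$ has a common Lipschitz constant $L$ on the segments $[u_n,z_n]$ for large $n$. The optimality condition $u_n-z_n-F'(u_n)\in\partial\Phi(z_n)$ gives
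$$\operatorname{dist}\big(0,F'(z_n)+\partial\Phi(z_n)\big)\le(1+L)\sqrt{2\Psi_n}.$$
Taylor's formula and (7) give $|J(z_n)-J(u_n)|\le(2+L)\Psi_n$.

Cover the compact set of cluster points by finitely many open neighborhoods from (KL), with functions $\varphi_i$. For large $n$, the point $z_n$ lies in one of them. Now apply Lemma 4 with $\psi=\min_i1/\varphi_i'\in\mathcal L$ and $\tilde r_n=J(z_n)-J^*$. □

### 3.3 Convergence of the Whole Sequence

Inequality (6) controls the sum of $s_n\sqrt{\Psi_n/m(u_n)}$. Without strong convexity these terms may be much smaller than the step lengths. They do, however, dominate the increments of every test map.

**Lemma 6.** *Let the step sizes be admissible and let (6) hold. Suppose that $g$ is curved, $K\subset\operatorname{dom}g$, and*
$$\Gamma_g(u_n,v_n)\le C\,\Psi_n/m(u_n)\qquad\text{for all }n. \tag{8}$$
*Then $\{u_n\}$ converges.*

*Proof.* By (2), (6) and the monotonicity of $\psi$, we have for large $n$
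$$\alpha s_n\sqrt{\frac{\Psi_n}{m(u_n)}}=\frac{\alpha s_n\Psi_n}{\sqrt{m(u_n)\Psi_n}}\le\frac{r_n-r_{n+1}}{\psi(r_n)}\le\int_{r_{n+1}}^{r_n}\frac{dr}{\psi(r)} .$$
Hence every test map $T$ for $g$ on $K$ satisfies
$$\sum_n\|T(u_{n+1})-T(u_n)\|\le C\sum_ns_n\sqrt{\Gamma_g(u_n,v_n)}<\infty .$$
So $T$ takes the same value at all cluster points. The test maps separate points, and therefore there is only one cluster point. As $K$ is compact, the sequence converges. □

We can now state the main result.

**Theorem 1.** *Let Condition 1 hold, and let $\{u_n\}$ be generated by the generalized conditional gradient method with admissible step sizes. Assume one of the following.*

*(i) $\Phi$ is curved, and (D) or (KL) holds.*

*(ii) (D) holds, and $\Phi$ is the indicator functional of $U=\{g\le0\}$, where $g:H\to\mathbf R$ is convex and curved with $\inf g<0$.*

*Then the whole sequence $\{u_n\}$ converges in norm to a stationary point of $F+\Phi$. In the cases of Lemma 2, this holds in particular for the exact line-search.*

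*Proof.* Lemmas 3 and 5 provide (6), with $m\equiv1$ in case (i) and $m=\|F'\|$ in case (ii). By Lemmas 1 and 6, it remains to check (8).

In case (i), apply (4) with $g=\Phi$ and $\eta=-F'(u_n)\in\partial\Phi(v_n)$. This gives $\Gamma_\Phi(u_n,v_n)\le\Psi_n$.

In case (ii), $\Psi_n>0$ implies that $-F'(u_n)$ is a non-zero normal vector to $U$ at $v_n$. Hence $g(v_n)=0$. Since $\inf g<0$, this normal vector is a positive multiple of some $\eta\in\partial g(v_n)$, see [17, Corollary 23.7.1]. By (4) and $g(u_n)\le0$,
$$\Gamma_g(u_n,v_n)\le\langle\eta,v_n-u_n\rangle=\|\eta\|\,\frac{\Psi_n}{\|F'(u_n)\|}.$$
The subgradients of $g$ are bounded on the compact set $U$, so (8) follows. □

**Remark 1.** Curvature is only needed locally. The proof of Proposition 1(c) separates a regular point from every other point. So instead of assuming that $\Phi$, respectively $g$, is curved, it suffices that one cluster point is regular for it.

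**Example 2.** The sequence in Theorem 1 may have infinite length. On $\mathbf R^2$ let
$$\Phi(x,y)=\frac{x^2}2+\frac{y^8}8,\qquad F(x,y)=\frac{x^4}4-\frac{x^2}2+\int_0^y(\tau-\tau^3)^7\,d\tau ,$$
where $F$ is multiplied by a semialgebraic $C^2$ cut-off function equal to one on $[-1,1]^2$. At $u=(t,\pm t)$ with small $t>0$, the maximizer in (1) is $v=(t-t^3,\mp(t-t^3))$, and
$$\Psi(u)=\tfrac12t^6+O(t^8),\qquad J(u)-J(v)=t^6+O(t^8).$$
So the Armijo rule takes full steps, and $x_{n+1}=x_n(1-x_n^2)$. Since $x_n\to0$, we must have $\sum x_n^2=\infty$. The $n$-th step has length at least $x_n$, so the total length is infinite.

## 4 Applications and Limitations

### 4.1 Application to Constrained Problems and to Inverse Problems

We begin with the classical conditional gradient method.

**Corollary 1.** *Let $U\subset\mathbf R^d$ be the unit ball of $\ell^p$ with $1<p<\infty$, or a compact convex set with non-empty interior and real-analytic boundary. Let $F$ be a $C^1$ function whose restrictions to balls are definable in $\mathbf R_{\rm an,exp}$. Then the conditional gradient method on $U$ with admissible step sizes converges to a stationary point.*

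*Proof.* Both kinds of sets are definable in $\mathbf R_{\rm an,exp}$, and we apply Theorem 1(ii). For the ball take $g(u)=\|u\|_p^p-1$.

In the second case assume $0\in\operatorname{int}U$, and let $g+1$ be the square of the Minkowski functional of $U$. By the implicit function theorem, $g$ is analytic away from $0$. If the hypothesis of Proposition 1(b) failed at some $a\neq0$, then $g$ would be affine on a half-line, contrary to its quadratic growth. So $g$ is curved by Proposition 1(c). □

For example, take the $\ell^p$ ball and the concave function $F(u)=-\|Au\|_q^q$. The Armijo rule accepts full steps, and the method is Boyd's power method [6] for the $\ell^p\to\ell^q$ norm of $A$. Its vectors therefore converge to a stationary point for every real matrix $A$, all $1<p,q<\infty$, and every $u_0\in U$ with $Au_0\ne0$.

The next application is infinite-dimensional, and no Łojasiewicz inequality has to be assumed.

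**Corollary 2.** *Let $\{\varphi_k\}$ be an orthonormal basis of $H$, and let*
$$\Phi(u)=\sum_k\big(w_k|\langle u,\varphi_k\rangle|+c_k|\langle u,\varphi_k\rangle|^p\big)$$
*with $0\le w_k\to\infty$, $c_k>0$ and $1<p<\infty$. Let $F$ be real-analytic and bounded on bounded sets, and let $F+\Phi$ be coercive. Then the method with admissible step sizes converges in norm to a stationary point.*

*Proof.* Let $P_N$ be the projection onto the span of $\varphi_1,\dots,\varphi_N$. We have
$$\Phi(u)-\Phi(P_Nu)\ge\big(\inf_{k>N}w_k\big)\|u-P_Nu\|,$$
and $\Phi$ is superlinear on each $P_NH$. This gives the superlinear growth and the compactness in Condition 1. By Example 1, $\Phi$ is curved. As in the proof of Theorem 1, it suffices to establish (6) with $m\equiv1$.

Let $M=\max_K\|F'\|$. Choose $N$ with $w_k\ge M+1$ for $k>N$, and write $P=P_N$. Then $PK\subset K$. For $u=u_n$, the choice $v=Pu$ in (1) gives
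$$\|u-Pu\|\le\langle F'(u),u-Pu\rangle+\Phi(u)-\Phi(Pu)\le\Psi_n. \tag{9}$$
Consequently $|J(u)-J(Pu)|\le(2M+1)\Psi_n$.

The maximizer $v$ in $\Psi(Pu)$ is bounded independently of $n$. It lies in $PH$, because $w_k>M$ for $k>N$. So $\Psi(Pu)$ is also the gap of the problem restricted to $PH$. The middle term of (9) is non-negative and $F'$ is Lipschitz continuous on $K$, so
$$\Psi(Pu)\le\Psi_n+\langle F'(Pu)-F'(u),Pu-v\rangle\le C\Psi_n .$$
The restricted problem satisfies (D). Lemma 3 for this problem, followed by Lemma 4 with $\tilde r_n=J(Pu_n)-J^*$, yields (6). □

**Remark 2.** Consider the sparsity-regularized inverse problem
$$\min_{u\in H}\ \tfrac12\|A(u)-f\|^2+\sum_kw_k|\langle u,\varphi_k\rangle|,\qquad 0<w_k\to\infty,$$
where $A$ is real-analytic and bounded on bounded sets. The splitting in [7, Section 4] subtracts $\frac\lambda2\|u\|^2$ from the first term and adds it to the second. Corollary 2 and Lemma 2(d) show that the shrinkage iteration with exact line-search converges for every $\lambda>0$. For this penalty, [7] obtains convergence of the whole sequence when $A$ is linear and injective, and of a subsequence otherwise.

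### 4.2 Two Counterexamples

One might expect Theorem 1 to hold for every strictly convex $\Phi$, and for the exact line-search without restriction. Both expectations are wrong.

**Theorem 2.** *In each of the following situations there are semialgebraic $F$ and $\Phi$ on $\mathbf R^4$ satisfying Condition 1, and a starting point, such that the iterates are uniquely determined and their cluster points form a circle.*

*(a) $\Phi$ is finite and strictly convex, and $F'$ is Lipschitz continuous. The step sizes are given by the exact line-search or by the Armijo rule with arbitrary $\alpha,\beta\in\,]0,1[$.*

*(b) $\Phi=\frac12\|\cdot\|^2$, and the step sizes are given by the exact line-search.*

The proof is in the appendix. In both examples the iterates jump between six valleys which wind around a circle. At distance $\rho$ from the circle, a jump reduces the distance by an amount of order $\rho^3$, but moves along the circle by an amount of order $\rho^2$. The spiralling is reminiscent of the smooth "Mexican hat" in [1], which is not semialgebraic.

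## 5 Summary

For tame problems with a curved penalty and Armijo-type step sizes, the subsequential convergence theorem of [7] improves to convergence of the whole sequence. The same holds for definable problems on sublevel sets of curved functions. Neither strong convexity nor, in the definable case, Lipschitz continuity of $F'$ is needed. The counterexamples show that strict convexity is not enough, and that the step size condition cannot simply be dropped.

We do not claim that being curved is necessary for convergence. We also leave open whether the unrestricted exact line-search converges for all tame problems with curved $\Phi$ and Lipschitz continuous $F'$.

## A Appendix

### A.1 A Common Construction

Identify $\mathbf R^4$ with $\mathbf C^2$, with points $u=(x,y)$ and the real inner product. Let $\omega=e^{i\pi/3}$, and let $\mathcal G$ be the group of isometries $(x,y)\mapsto e^{it}(x,\omega^ky)$. Let $Z=\{(x,0):|x|=1\}$. All $O$-terms refer to $\rho\to0$.

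A *Nash function* is a function which is real-analytic and semialgebraic near $\rho=0$. This class is stable under the implicit function theorem. For each example we will find Nash functions $\sigma$, $e^{i\theta}$, $\xi=(\xi_1,\xi_2)$ and $h$ of $\rho$ such that
$$\sigma=\rho-c_1\rho^3+O(\rho^4),\qquad\theta=-c_2\rho^2+O(\rho^3),\qquad\xi=(1,\kappa\rho)+O(\rho^2), \tag{10}$$
$$\operatorname{Im}\xi_1+\rho\operatorname{Im}\xi_2=0,\qquad h'=\rho-\operatorname{Re}\xi_2, \tag{11}$$
where $c_1$, $c_2$ and $\operatorname{Re}\kappa$ are positive. Put
$$a=(1,\rho),\qquad a^+=e^{i\theta}(1,\omega\sigma),\qquad d=a^+-a,\qquad a_s=a+sd .$$

Suppose that $F$ and $\Phi$ are $\mathcal G$-invariant, and that one step of the method maps $a$ to $a^+$ for all small $\rho>0$. Start at such a point $a$. Then $\rho_n=|y_n|$ obeys $\rho_{n+1}=\sigma(\rho_n)$ and decreases to zero. Since $\rho_{n+1}/\rho_n=1-O(\rho_n^2)$, this forces $\sum\rho_n^2=\infty$. The argument $\sum_{j<n}\theta(\rho_j)$ of $x_n$ thus tends to $-\infty$, with increments tending to zero. Hence the set of cluster points is $Z$, as required.

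**The smooth part.** Let $\zeta=y\bar x$ and $\nu_j(u)=\operatorname{Im}(\zeta^j)/|\zeta|^{j-1}$, with $\nu_j=0$ for $\zeta=0$. Near $Z$ define
$$Q(u)=h(|y|)+\big(1-\operatorname{Re}\xi_1(|y|)\big)(|x|-1)-\tfrac16\operatorname{Im}\xi_2(|y|)\,\nu_6(u).$$
This function is semialgebraic and $\mathcal G$-invariant. We have $h'(0)=0$, and the other two coefficients are $O(|y|^2)$ and $O(|y|)$. Also, $\nu_6$ is positively homogeneous of degree one in $y$ and smooth for $y\ne0$. It follows that $Q-h(0)=O(|y|^2)$, that $Q'=O(|y|)$, and that $Q''$ is bounded for $y\neq0$. So $Q'$ is Lipschitz continuous near $Z$. The gradient of $\nu_6$ at $a$ is $6(-i\rho,i)$, and (11) gives
$$Q(a)=h(\rho),\qquad Q'(a)=a-\xi .$$

Let $N=M\nu_3^2$ with a large constant $M$ in case (a), and $N=|\nu_3|^{5/4}$ in case (b). Both functions are invariant, semialgebraic and $C^1$ near $Z$, and the first has a Lipschitz continuous derivative there. Both vanish at $a$ and $a^+$ together with their derivatives. Set
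$$F=\chi\cdot\big(Q+N-\tfrac12\|\cdot\|^2\big),$$
where $\chi$ is an invariant semialgebraic $C^2$ cut-off function, equal to one near $Z$ and supported in a small neighborhood of $Z$. For small $\rho$,
$$F'(a)=-\xi,\qquad F'(a^+)=-\xi^+,\qquad\text{where }\ \xi^+=e^{i\theta}\big(\xi_1(\sigma),\omega\xi_2(\sigma)\big).$$

**The segment from $a$ to $a^+$.** By (10), $d=(0,(\omega-1)\rho)+O(\rho^2)$. Since $\zeta$ is real-bilinear in $x$ and $y$,
$$\zeta(a_s)=(1-s)\rho+s\omega\sigma+s(1-s)O(\rho^3).$$
This point lies in the sector $0\le\arg\zeta\le\pi/3$, at distance at least $c\rho\min(s,1-s)$ from its boundary. As $\nu_3=|\zeta|\sin(3\arg\zeta)$, we get
$$\nu_3(a_s)\ge c\rho\min(s,1-s). \tag{12}$$

**Lemma 7.** *Let $\Phi$ be finite, strictly convex and $\mathcal G$-invariant. Suppose that $\Phi(a)=\frac12\|a\|^2$ and $\xi\in\partial\Phi(a^+)$ for all small $\rho$. If $M$ is large and $\rho>0$ is small, then $J(a)=h(\rho)$, $J(a^+)=h(\sigma)$, and $a^+$ is the only maximizer in (1) at $a$. Moreover,*
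$$J(a_s)\ge J(a)-\Psi(a)\quad\text{for }0\le s\le\tfrac12,\qquad J(a_s)>J(a^+)\quad\text{for }\tfrac12\le s<1 .$$

*Proof.* The first assertions follow from the construction. Let $b$ be the endpoint of $[a,a^+]$ nearer to $a_s$, or either endpoint if $s=\frac12$. The derivative of $F-N$ is Lipschitz continuous near $Z$, with a constant independent of $M$. Hence, by (12),
$$F(a_s)-F(b)-\langle F'(b),a_s-b\rangle\ge N(a_s)-C\rho^2\min(s,1-s)^2\ge0 .$$
Add the inequality $\Phi(a_s)\ge\Phi(a^+)+\langle\xi,a_s-a^+\rangle$. For $b=a$ the result is $J(a_s)\ge J(a)-\Psi(a)$. For $b=a^+$ it is
$$J(a_s)\ge J(a^+)+(1-s)\langle\xi^+-\xi,d\rangle .$$
By (10) and $|\omega-1|=1$, we have $\langle\xi^+-\xi,d\rangle=\rho^2\operatorname{Re}\kappa+O(\rho^3)>0$. □

### A.2 Proof of Theorem 2(a)

**The data.** Let $\gamma=\pi/6+\arctan\rho^6$, so that $e^{i\gamma}$ is a Nash function. For small $\mu$ put $w=\mu e^{i\gamma}$ and, for $k=0,\dots,5$,
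$$f_k(r)=\frac{r^2}2-|1+rw\bar\omega^k|=\frac{r^2}2-\sqrt{1+2r\mu\cos(\gamma-k\pi/3)+r^2\mu^2}.$$
By the implicit function theorem, the equations
$$f_0'(\rho)=\rho^3,\qquad f_1'(\sigma)=0$$
define Nash functions $\mu=\frac2{\sqrt3}\rho+O(\rho^3)$ and $\sigma$. We have $\cos(\gamma-\pi/3)-\cos\gamma=\sin(\gamma-\pi/6)$, and $\cos(\gamma-k\pi/3)\le\cos\gamma$ for $k\neq1$. Hence, uniformly for $r\in[0,1]$ and small $\rho\ge0$,
$$\begin{gathered}f_k''=1+O(\rho^2),\qquad f_0'-f_1'=O(\rho^7),\\ cr\rho^7\le f_0(r)-f_1(r)\le Cr\rho^7,\qquad f_k\ge f_0\ \text{ for }k\ne1 .\end{gathered} \tag{13}$$
In particular, $\sigma=\rho-\rho^3+O(\rho^5)$.

For $|z|\le1$ let $\tau(z)=\arg(1+w\bar z)$, and define
$$\xi=e^{-i\tau(\rho)}(1,w),\qquad\theta=\tau(\omega\sigma)-\tau(\rho),\qquad h=\rho^4/4 .$$
Then (10) holds with $c_1=1$, $c_2=2/\sqrt3$ and $\kappa=\frac2{\sqrt3}e^{i\pi/6}$. Also (11) holds, because $\xi_1+\rho\xi_2=|1+\rho w|$ is real and $\rho-\operatorname{Re}\xi_2=f_0'(\rho)$.

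**A growth estimate.** Fix a small $\bar\rho>0$, and let $\Sigma$ be the union of the $\mathcal G$-orbits of the points $(1,r)$ with $0\le r\le\bar\rho$. We claim that there is a $c_0>0$ with
$$D(b):=\tfrac12\|b\|^2-\tfrac12\|a^+\|^2-\langle\xi,b-a^+\rangle\ge c_0\|b-a^+\|^8 \tag{14}$$
for all $b\in\Sigma$ and $0\le\rho\le\bar\rho$.

Write $b=e^{i(t+\tau(z)-\tau(\rho))}(1,z)$ with $z=\omega^kr$. Then $\langle\xi,b\rangle=|1+w\bar z|\cos t$, and $a^+$ corresponds to $t=0$, $z=\omega\sigma$. Therefore
$$D(b)=f_k(r)-f_1(\sigma)+|1+w\bar z|(1-\cos t),\qquad\|b-a^+\|\le C\big(|e^{it}-1|+|z-\omega\sigma|\big).$$
The last term of $D(b)$ is at least $\frac14|e^{it}-1|^2$. For $k=1$, (13) gives $f_1(r)-f_1(\sigma)\ge\frac14|z-\omega\sigma|^2$. For $k\ne1$ it gives
$$f_k(r)-f_1(\sigma)\ge\tfrac14(r-\sigma)^2+cr\rho^7\ge c(r+\sigma)^8\ge c|z-\omega\sigma|^8 .$$
For the middle inequality, use the second summand if $\sigma/2\le r\le2\sigma$, and the first otherwise. Since all quantities are bounded, (14) follows.

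**The convex part.** Define
$$\Phi(u)=\max_{S\in\mathcal G,\ 0\le\rho\le\bar\rho}\ \tfrac12\|a^+\|^2+\langle S\xi,u-Sa^+\rangle+c_0\|u-Sa^+\|^8 .$$
This is a maximum over a compact family of strictly convex functions. So $\Phi$ is finite and strictly convex. It is also superlinear, semialgebraic and invariant, and Condition 1 holds.

By (14), $\Phi\le\frac12\|\cdot\|^2$ on $\Sigma$. At the point $a^+\in\Sigma$, the maximum is therefore attained by $S=\mathrm{id}$ and the corresponding $\rho$. Thus $\Phi(a^+)=\frac12\|a^+\|^2$ and $\xi\in\partial\Phi(a^+)$. Every point $(1,\rho)$ with $0\le\rho\le\sigma(\bar\rho)$ lies in the orbit of some $a^+$, so Lemma 7 applies.

**The step size.** By (13),
$$\Psi(a)=D(a)=f_0(\rho)-f_1(\sigma)=\tfrac12\rho^6+O(\rho^8),$$
whereas
$$J(a)-J(a^+)=h(\rho)-h(\sigma)=\rho^6+O(\rho^8).$$
Hence $J(a^+)<J(a)-\Psi(a)$ for small $\rho>0$. The Armijo rule therefore accepts $s=1$ for every $\alpha$. By Lemma 7, $s=1$ is also the only solution of the exact line-search. So the method maps $a$ to $a^+$. □

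### A.3 Proof of Theorem 2(b)

Define $\sigma$ by the implicit equation
$$\sigma(1+2\rho\sigma)=\rho\,|1+\omega\rho\sigma|,$$
and put
$$\theta=-\arg(1+\omega\rho\sigma),\qquad\xi=a^+,\qquad h=\rho^2/4 .$$
Expansion shows that (10) holds with $c_1=3/2$, $c_2=\sqrt3/2$ and $\kappa=\omega$. The number $\xi_1+\rho\xi_2=|1+\omega\rho\sigma|$ is real, and
$$\operatorname{Re}\xi_2=\frac{\sigma(\frac12+\rho\sigma)}{|1+\omega\rho\sigma|}=\frac\rho2 .$$
So (11) holds, and Lemma 7 applies with $\Phi=\frac12\|\cdot\|^2$.

It remains to exclude the steps $s\le\frac12$. Near $Z$ we have $J=Q+N$, and $Q'=O(\rho)$ on $[a,a^+]$. By (12) and Young's inequality,
$$J(a_s)\ge J(a)-C\rho\,(s\rho)+c\,(s\rho)^{5/4}\ge J(a)-C\rho^5\qquad\text{for }0\le s\le\tfrac12 .$$
On the other hand, $J(a^+)=J(a)-\frac34\rho^4+O(\rho^5)$. For small $\rho>0$, the exact line-search therefore has the unique solution $s=1$, and the method maps $a$ to $a^+$. □
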